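# Repairing Binary Contingency Tables at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many entries of a $0/1$ matrix must change when its prescribed row and column sums change. An update alters the sums by two units in total and keeps them feasible. For any feasible sums of an $n\times m$ matrix, we construct a starting matrix from which a deterministic online algorithm follows every sequence of $T$ updates with $O(T\log m)$ changes in total. This is optimal up to a constant factor: some sequences need more than $\log_2 m$ changes per update on average, even when they are known in advance. In contrast, from our starting matrix a single feasible change of the sums, of any size, costs $O(1)$ entries per unit. For degree sequences of simple graphs on $N$ vertices, starting from any graph with $D$ edges, we obtain the total $O((T+D)\log N)$. These bounds for sequences are amortized. For matrices whose column sums stay sorted, a suitable start gives $O(\log m)$ changes for each individual update.

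## 1 Introduction

A binary contingency table is a $0/1$ matrix with prescribed row and column sums, called its margins. Many algorithms for counting and sampling such tables also visit tables whose margins are slightly wrong, and their analysis depends on how easily these can be repaired.

Bezáková, Bhatnagar and Vigoda [4] found that this depends sharply on the table. Some tables need linearly many changes to lower one row sum and one column sum [4, Lemma 18]. Yet for all feasible margins, a particular greedy table needs at most five changes whenever the new margins are feasible [4, Theorem 7]. This fact is what starts their annealing algorithm. It covers one step only, since the repaired table need not be greedy. We ask what happens when the margins keep changing.

Formally, margins $(r,c)$ are *feasible* if some $n\times m$ table has row sums $r$ and column sums $c$. Let $\|\cdot\|$ denote the $\ell_1$ norm. An *update* replaces feasible margins $(r,c)$ by feasible margins $(r',c')$ with $\|r-r'\|+\|c-c'\|=2$. After each update an algorithm must hold a table with the current margins, and it pays for every entry that it changes. Rows and columns are labelled. The algorithm is *online* if it does not know the future updates. For simple graphs, an update replaces a graphical degree sequence by another at distance 2, and we pay for each edge inserted or deleted.

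Earlier work on repairs concerns a single update. Jerrum, McKay and Sinclair [12] gave conditions on the degrees under which repairs have bounded length. Amanatidis and Kleer [1] studied bounded repair under the name of strong stability. Without such conditions, Erdős and Miklós [6, proof of Lemma 2.4] bound a shortest repair by $O(\sqrt{N+D})$ for graphs with $N$ vertices and $D$ edges. Rusu [15] studies how realizations behave under small changes of a degree sequence. The recent mixing theorem of Fu, Qin and Wang [8] covers all margins but keeps them fixed. For arbitrary margins and repeated updates, we know of no earlier bound better than paying for a worst-case repair each time.

There is also a literature on online matching with replacements. When clients only arrive, $O(\log^2 n)$ amortized replacements suffice in any bipartite graph [3], and $\Omega(\log n)$ may be needed [9]. When demands may also fall, a long path already forces a linear cost per update. Our bounds therefore rely on every cell of the table being available. Tables with all row sums equal to 1 appear in memoryless task assignment [2], where the table may not depend on the history. Our algorithms do use the history.

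We show that the cost of repeated repair is logarithmic. For tables with $m\ge2$ columns, put $L=1+\log_2 m$. By transposing, $m$ may be taken to be the smaller dimension in Theorem 1.

**Theorem 1.** *Given any feasible $n\times m$ margins $(r,c)$, one can construct in polynomial time a table $X^*$ with these margins and the following properties.*

1. *For all feasible $n\times m$ margins $(r',c')$, some table with margins $(r',c')$ differs from $X^*$ in at most $12(\|r-r'\|+\|c-c'\|)$ entries.*
2. *Starting from $X^*$, a deterministic online algorithm follows any $T$ updates with at most $32LT$ changes in total, in polynomial time per update. Starting instead from an arbitrary table with $D$ ones, it makes at most $(16T+4D)L$ changes.*

Part 1 extends the bounded repair of [4] from one pair of deficiencies to any change of the margins, with a different table and a larger constant. The method behind part 2 also handles graphs that are not bipartite.

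**Theorem 2.** *Starting from any simple graph with $N$ vertices and $D$ edges, a deterministic online algorithm follows any $T$ updates of the degree sequence with at most $(33T+22D)(1+\log_2N)$ edge changes in total. It takes polynomial time per update.*

The logarithm cannot be removed from either result.

**Theorem 3.** *Let $m\ge2$ be a power of two. There are arbitrarily long sequences of updates of $(2m-2)\times m$ margins for which every corresponding sequence of tables makes, on average, at least $L$ changes per update. The row sums are fixed and the column sums are nonincreasing throughout. The same lower bound holds for simple graphs on $3m-2$ vertices.*

In particular, no choice of one table for each set of margins, greedy or otherwise, keeps the tables of neighboring margins at bounded distance. For the class of sequences used in Theorem 3, amortization is unnecessary.

**Theorem 4.** *Suppose that the column sums are nonincreasing initially and after every update. Then a deterministic online algorithm, which chooses its starting table, makes at most $8\lceil\log_2m\rceil+10$ changes in each update. It takes polynomial time per update.*

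Several of our tools are classical. Building a table by shifting ones in a left-justified matrix comes from proofs of the Gale–Ryser theorem [16, 13]. Our potential is a sum of logarithms, as in the analysis of splay trees [17]. The recursion in the lower bound resembles the bit-reversal bound for search trees [18]. Other sources are credited where they are used.

Section 2 defines the potential, and Section 3 constructs $X^*$. Section 4 gives the repair procedure, and Section 5 proves Theorem 1. Theorems 2, 3 and 4 are proved in Sections 6, 7 and 8.

## 2 Preliminaries

### 2.1 Definitions

We keep the columns in a linear order and refer to them by their positions $1,\dots,m$. The order is internal bookkeeping, so changing it costs nothing. We identify a column with the set of rows in which it has a one. We write $[a,b)=\{a,\dots,b-1\}$.

A *move* from column $a$ to column $b$ takes a row with a one at $a$ and a zero at $b$ and exchanges these two entries. It is a *right move* if $a<b$ and a *left move* otherwise.

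**Definition 5.** *The* height function *of a row $w\in\{0,1\}^m$ with $k$ ones is*
$$H_w(t)=\min(t,k)-(w_1+\dots+w_t),\qquad 0\le t\le m.$$
*If the first zero of $w$, at position $a$, precedes its last one, at position $b$, then the* span *of $w$ is $[a,b)$. Otherwise the span is empty.*

For $t\le k$, the value $H_w(t)$ counts the zeros in the first $t$ positions. For $t\ge k$, it counts the ones after position $t$. Hence $H_w$ is nonnegative, each set $\{t:H_w(t)\ge s\}$ is an interval, and $H_w$ is positive exactly on the span.

Let $r^*_j=|\{i:r_i\ge j\}|$ and $\delta=r^*-c$. The sum of the height functions of all rows of a table is the *slack*
$$\varphi(t)=\delta_1+\dots+\delta_t. \tag{1}$$
It depends only on the margins and the column order. Feasible margins therefore have $\varphi\ge0$ and $\varphi(m)=0$ in every order.

### 2.2 Outline of the Algorithm

The difficult update asks us to pass a unit from a column $v$ to a column $u$ that contains it. In the order we maintain, $u$ lies to the left of $v$, and feasibility forces the spans of the rows to cover the interval between them. We choose a cover greedily. The unit is carried left across each span and right across each overlap of consecutive spans.

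The cover may have many members. However, each span is longer than its two overlaps together. Replacing spans by overlaps therefore lowers a sum of logarithms of lengths by one for each span used, apart from a term from the two ends. This decrease pays for long repairs.

### 2.3 The Potential

Put $f(0)=0$ and $f(x)=1+\log_2x$ for integers $x\ge1$. This function is increasing and concave on the nonnegative integers, and it satisfies
$$f(x+y+1)\ \ge\ 1+\tfrac12\big(f(x)+f(y)\big). \tag{2}$$
For $x,y\ge1$ this follows from $x+y\ge2\sqrt{xy}$. For $x=0<y$ it follows from $y+1\ge\sqrt{2y}$, and for $x=y=0$ it is an equality.

**Definition 6.** *Let $h$ be a nonnegative integer function on $\{0,\dots,m\}$ that vanishes at both ends. Its* layers *are the maximal intervals of the sets $\{t:h(t)\ge s\}$, for $s=1,2,\dots$, counted with multiplicity. Put*
$$\Lambda(h)=\sum_{\text{layers }I}f(|I|).$$
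*The* potential *of a table with ordered columns is $\Phi=\sum_{\text{rows }w}\Lambda(H_w)$.*

Note that $h$ is the sum of the indicator functions of its layers. The next lemma is an instance of the subadditivity of the Lovász extension [14].

**Lemma 7.** *For every interval $I\subseteq[1,m)$ we have $\Lambda(h+\mathbf 1_I)\le\Lambda(h)+f(|I|)$. Consequently $\Lambda(h+h')\le\Lambda(h)+\Lambda(h')$.*

*Proof.* For a finite set $A$ of integers, let $g(A)$ be the sum of $f(|J|)$ over its maximal intervals $J$. Adding a point to $A$ changes $g$ by $f(x+y+1)-f(x)-f(y)$, where $x,y\ge0$ are the lengths of the maximal intervals on its two sides. By concavity this is nonincreasing in $x$ and $y$, so $g$ is submodular.

Let $A_s=\{t:h(t)\ge s\}$ for $s\ge0$. For $s\ge1$, the corresponding set for $h+\mathbf 1_I$ is $A_s\cup(A_{s-1}\cap I)$. Submodularity gives
$$g\big(A_s\cup(A_{s-1}\cap I)\big)\le g(A_s)+g(A_{s-1}\cap I)-g(A_s\cap I).$$
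Summing over $s\ge1$ proves the first assertion. For the second, add the layers of $h'$ one at a time. □

**Lemma 8.** *The potential has the following properties.*

1. *A right move from $a$ to $b$ raises $\Phi$ by at most $f(b-a)$.*
2. *A left move does not raise $\Phi$.*
3. *In a row with span $[a,b)$, the move from $b$ to $a$ lowers $\Phi$ by exactly $f(b-a)$.*
4. *Changing one entry raises $\Phi$ by at most $L$. In particular, a table with $D$ ones has $\Phi\le DL$.*

*Proof.* A right move adds $\mathbf 1_{[a,b)}$ to a height function, so part 1 follows from Lemma 7. A left move lowers a height function pointwise. Its level sets are single intervals before and after the move, and they shrink, which gives part 2. The move in part 3 removes exactly the bottom layer.

Finally, suppose that a row has $k$ ones and that its zero at position $j$ becomes a one. Its height changes by $\mathbf 1_{t>k}-\mathbf 1_{t\ge j}$, which is plus or minus the indicator of an interval. The reverse change has the opposite sign. The arguments for parts 1 and 2 now give part 4. □

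## 3 The Starting Table

In this section the columns are ordered so that $c$ is nonincreasing. Let $F(r)$ be the matrix whose $i$-th row consists of $r_i$ ones followed by zeros. Its column sums are $r^*$.

**Definition 9.** *Let $\delta\in\mathbb Z^m$ have nonnegative partial sums and total zero. A* pairing *of $\delta$ is a multiset of intervals $[a,b)$, with $a<b$, in which each $j$ occurs $\max(\delta_j,0)$ times as $a$ and $\max(-\delta_j,0)$ times as $b$.*

*A* shift *with interval $[a,b)$ is a right move from $a$ to $b$ in a row $i$ of $F(r)$, so that $a\le r_i<b$. A table is* built on *a pairing $M$ if it arises from $F(r)$ by shifts that use disjoint cells and whose intervals form $M$.*

The indicators of the intervals in any pairing add up to the function $\varphi$ in (1). The layers of $\varphi$ form a pairing, which we call the *nested pairing*.

**Lemma 10.** *Let $r\in\{0,\dots,m\}^n$, let $c\in\mathbb Z^m$ be nonincreasing, and let $M$ be a pairing of $r^*-c$.*

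1. *Some table with margins $(r,c)$ is built on $M$.*
2. *Suppose that a table $\tilde X$ with row sums $\tilde r$ is built on a pairing $\tilde M$. Then the table in part 1 can be chosen to differ from $\tilde X$ in at most $2|M\triangle\tilde M|+5\|r-\tilde r\|$ entries.*

*In both cases the table can be found in polynomial time.*

*Proof.* Suppose that shifts on disjoint cells have been applied for some of the intervals of $M$, and let $[a,b)$ be a remaining interval. Column $a$ has only lost ones, and its current sum exceeds $c_a$. Column $b$ has only gained ones, and its current sum is less than $c_b\le c_a$. So some row has a one at $a$ and a zero at $b$. Both cells still have their values from $F(r)$, and hence they give a new shift. Repeating this completes any partial set of shifts, and proves part 1.

For part 2, put $\rho=\|r-\tilde r\|$. Undo the shifts of $\tilde X$ for the intervals in $\tilde M\setminus M$. Then undo the at most $\rho$ shifts that use a cell where $F(r)$ and $F(\tilde r)$ differ, and change those $\rho$ cells. The remaining shifts are shifts of $F(r)$. Complete them as above, using at most $|M\setminus\tilde M|+\rho$ new shifts. Each shift changes two entries, which gives the bound. □

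We define $X^*$ to be any table built on the nested pairing.

**Lemma 11.** *With its columns sorted, $X^*$ minimizes $\Phi$ among all tables with margins $(r,c)$ and all column orders.*

*Proof.* Let $\varphi$ be the slack in the sorted order. The height function of a row of $X^*$ is the sum of the indicators of its shifts. Lemma 7 therefore gives $\Phi(X^*)\le\Lambda(\varphi)$.

Now take any table with these margins, in any order. If $a<b$ and column $b$ has $e>0$ more ones than column $a$, make $e$ left moves from $b$ to $a$. This exchanges the two column sums without raising $\Phi$. After finitely many exchanges the column sums are sorted, and the height functions add up to $\varphi$. By Lemma 7 the potential is then at least $\Lambda(\varphi)$. □

The next two lemmas prepare part 1 of Theorem 1.

**Lemma 12.** *Let $M$ be the nested pairing of $\delta$. Let $\delta'$ also have nonnegative partial sums and total zero, and put $y=\|\delta-\delta'\|$. Then $\delta'$ has a pairing $M'$ with $|M\triangle M'|\le7y/2$.*

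*Proof.* Let $\varphi,\varphi'$ be the partial sums and put $\psi=\max(\varphi-\varphi',0)$. The total variation of $\psi$ is at most $y$, so $\psi$ has at most $y/2$ layers. Since $\psi\le\varphi$, each layer of $\psi$ lies in a layer of $\varphi$ at the same level. Delete those layers from $M$. The remaining intervals cover each $t$ at most $\varphi(t)-\psi(t)\le\varphi'(t)$ times.

Delete at most $y$ further intervals, so that no position occurs as a left or right end more often than $\delta'$ allows. The part of $\delta'$ not accounted for by the remaining intervals has nonnegative partial sums and total zero. Adding its nested pairing gives a pairing $M'$ of $\delta'$.

We deleted at most $3y/2$ intervals. Since $|M'|=\|\delta'\|/2\le|M|+y/2$, we added at most $2y$. □

The following exchange argument is of the kind used by Diaconis and Graham [5].

**Lemma 13.** *Let a table have column sums $x$, and let $z$ be a rearrangement of $x$. Then the column sums can be made equal to $z$ by changing at most $\|x-z\|$ entries, with the row sums preserved.*

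*Proof.* Suppose $x\ne z$, and consider only the indices where they differ. On these indices $x$ and $z$ take the same multiset of values. Among those with $z_j<x_j$, choose $j$ with $x_j$ smallest. Among those with $z_j\le x_k<x_j$, choose $k$ with $x_k$ largest. Such a $k$ exists because $z_j$ is a value of $x$.

The choice of $j$ gives $z_k>x_k$. Since $z_k$ is a value of $x$, the choice of $k$ gives $z_k\ge x_j$. Now make $x_j-x_k$ moves from column $j$ to column $k$. This exchanges their sums and changes $2(x_j-x_k)$ entries. As $z_j\le x_k<x_j\le z_k$, it lowers $\|x-z\|$ by the same amount. Repeat until $x=z$. □

## 4 The Repair Procedure

For general updates we do not keep the columns sorted, because two columns with nearly equal sums may have very different entries. A weaker condition suffices.

**Definition 14.** *A column order is* tidy *if no column is a proper subset of a column to its right.*

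Exchanging the positions of a pair that violates this condition acts on each row either trivially or as a left move. So it does not raise $\Phi$. It also strictly lowers $\sum_j jc_j$. We can therefore reach a tidy order in polynomial time without raising $\Phi$.

**Procedure** TRANSFER$(v,u)$,
which lowers the sum of column $v$ by one and raises the sum of column $u$ by one. The resulting margins are assumed feasible.

- Make the order tidy. Among the columns identical to $v$, place $v$ rightmost.
- If a move from $v$ to $u$ is possible, make it and return.
- Now column $v$ is contained in column $u$, so their positions satisfy $u<v$. Put $a_0=v$.
- For $k=1,2,\dots$, consider the rows whose span contains $a_{k-1}-1$. Let $i_k$ be one whose span starts furthest left, and call its span $[a_k,b_k)$. Stop at the first index $K$ with $a_K\le u$, and put $b_{K+1}=u$. No entry has been changed so far.
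- For $k=1,\dots,K+1$ in turn:
  - If $a_{k-1}<b_k$, make a right move from $a_{k-1}$ to $b_k$ in any row where this is possible.
  - If $k\le K$, make the left move from $b_k$ to $a_k$ in row $i_k$.

The *amortized cost* of an operation on a table is the number of changed entries plus four times the change in $\Phi$.

**Lemma 15.** TRANSFER *is correct and has amortized cost at most $4L+2$.*

*Proof.* If the procedure returns after one move, the bound follows from Lemma 8. Otherwise we use two claims, proved in Section 4.1.

**Claim 16.** *The rows $i_1,\dots,i_K$ exist, and for $1\le k\le K$,*
$$a_k\le b_{k+1}<a_{k-1}\le b_k.$$

**Claim 17.** *Every prescribed move is possible, and row $i_k$ is unchanged until its left move is made.*

The moves pass a unit along the columns $v=a_0,b_1,a_1,\dots,a_K,b_{K+1}=u$, so they produce the required margins. They change at most $4K+2$ entries.

Put $o_k=b_k-a_{k-1}\ge0$ for $1\le k\le K+1$. Claim 16 gives $b_k-a_k\ge o_k+o_{k+1}+1$. By Lemma 8, Claim 17 and (2),
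$$\Delta\Phi\le\sum_{k=1}^{K+1}f(o_k)-\sum_{k=1}^Kf(b_k-a_k)\le\frac{f(o_1)+f(o_{K+1})}2-K\le L-K.$$
The amortized cost is thus at most $4K+2+4(L-K)=4L+2$. □

**Lemma 18.** *From any table, any update can be performed in polynomial time at amortized cost at most $16L$.*

*Proof.* First correct the row sums, by changing one suitable entry in each of the at most two affected rows. The column sums then have the correct total and are within distance 2 of their targets. So either they are correct, or one call of TRANSFER corrects them. By Lemmas 8 and 15, the amortized cost is at most $2(1+4L)+4L+2\le16L$. □

### 4.1 Proofs of Claims 16 and 17

*Proof of Claim 16.* For $u\le t<v$, the new margins have slack $\varphi(t)-1$. They are feasible, so $\varphi(t)\ge1$, and hence some span contains $t$. Thus $i_k$ exists whenever $a_{k-1}>u$, and $a_k<a_{k-1}\le b_k$.

Let $k<K$. We have just seen that $a_k\le b_{k+1}$. If $b_{k+1}\ge a_{k-1}$, then the span of $i_{k+1}$ would contain $a_{k-1}-1$ and start before $a_k$. This contradicts the choice of $i_k$. For $k=K$, the remaining inequalities read $a_K\le u<a_{K-1}$, which is the stopping rule. □

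*Proof of Claim 17.* The rows $i_k$ are distinct because their spans are distinct. The right move in round $l$ needs a one at $a_{l-1}$ and a zero at $b_l$. If $l<k$, the last one of row $i_k$ is at $b_k<a_{k-2}\le a_{l-1}$. If $l=k$, the row has a one at $b_l$. In neither case can the right move use row $i_k$. So this row is unchanged until its left move, and that move is possible.

It remains to find the right move when $a_{k-1}<b_k$. For $k=1$, column $v$ is not a proper subset of column $b_1$, since the order is tidy. It is not identical to column $b_1$ either, since we placed $v$ rightmost among its copies. So the move exists.

For $k\ge2$, every column touched so far, other than $a_{k-1}$, has position at least $a_{k-2}>b_k$. Hence column $b_k$ is unchanged, while column $a_{k-1}$ has changed only by gaining a one. If column $a_{k-1}$ were now contained in column $b_k$, it would have been a proper subset of it at the start. This contradicts tidiness. □

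## 5 Proof of Theorem 1

Order the columns so that $c$ is nonincreasing, and construct $X^*$ as in Section 3.

For part 1, put $\rho=\|r-r'\|$ and $\gamma=\|c-c'\|$. Let $c''$ be the nonincreasing rearrangement of $c'$. Sorting does not increase $\ell_1$ distance, so $\|c-c''\|\le\gamma$ and $\|c'-c''\|\le2\gamma$. The margins $(r',c'')$ are feasible, and
$$\|(r^*-c)-((r')^*-c'')\|\le\rho+\gamma.$$
By Lemmas 12 and 10, we can pass from $X^*$ to these margins with at most $7(\rho+\gamma)+5\rho$ changes. Lemma 13 then reaches $(r',c')$ with at most $2\gamma$ more. The total is at most $12(\rho+\gamma)$.

For part 2, apply Lemma 18 to each update, and let $\Phi_t$ be the potential after $t$ updates. The number of changes is at most
$$16LT+4(\Phi_0-\Phi_T). \tag{3}$$
For an arbitrary starting table we have $\Phi_0\le DL$ and $\Phi_T\ge0$, which gives the bound $(16T+4D)L$.

Now start from $X^*$. Let $\Phi^*_t$ be the least potential of any table, in any order, with the margins at time $t$. The reverse of an update is an update. Applying Lemma 18 to a minimizer at time $t$ therefore gives $\Phi^*_{t-1}\le\Phi^*_t+4L$. By Lemma 11,
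$$\Phi_0=\Phi_0^*\le\Phi_T^*+4LT\le\Phi_T+4LT.$$
Hence (3) is at most $32LT$. □

## 6 Simple Graphs

In this section $L=1+\log_2N$, and $\Gamma(v)$ denotes the neighborhood of $v$. We maintain a partition of the vertices into sets $B$ and $S$, with an order on $S$. The edges between the two sets form a table with rows $B$ and columns $S$. It has at most $N$ columns, so Lemmas 8 and 18 apply with this value of $L$.

A *defect* is a non-edge inside $B$ or an edge inside $S$. Let $\sigma$ be the number of defects. Its minimum over all partitions is the splittance of Hammer and Simeone [11], but we do not keep the partition optimal. We use the potential
$$\Theta=4\Phi+22L\sigma.$$
Amortized cost now means the number of edge changes plus the change in $\Theta$.

### 6.1 Changing the Partition

**Lemma 19.** *The following operations change no edges, and can be performed without raising $\sigma$ or $\Theta$.*

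1. *Moving $v\in S$ to $B$, if $v$ is adjacent to all of $B$.*
2. *Moving $a\in B$ to $S$, if $a$ has no neighbor in $S$.*
3. *Exchanging $a\in B$ and $v\in S$, if $\Gamma(a)\setminus\{v\}\subseteq\Gamma(v)$.*

*Proof.* In each case we find $e\ge0$ such that $\sigma$ falls by $e$ and $\Phi$ rises by at most $eL$. We use that inserting or deleting a leftmost column of ones does not change $\Phi$.

In case 1, let $e$ be the number of neighbors of $v$ in $S$. Bring column $v$ to the left end by adjacent exchanges, which act as left moves, and delete it. The new row $v$ has $e$ ones, so it contributes at most $eL$.

In case 2, let $e$ be the number of other vertices of $B$ not adjacent to $a$. Delete the zero row $a$. Insert a leftmost column of ones, and change $e$ of its entries to obtain the new column $a$.

In case 3, let $v$ take over the row of $a$, and let $a$ take over the column of $v$. Let $e=|\Gamma(v)\setminus(\Gamma(a)\cup\{a\})|$. Each of these $e$ vertices accounts for one lost defect and one changed table entry, and nothing else changes. □

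### 6.2 Proof of Theorem 2

Let $G$ be the current graph, $d(G)$ its degree sequence, and $d'$ the target. Until the update is finished, $d'-d(G)$ will be a sum of two signed unit vectors that do not cancel. We call them the *demands*. A demand is *hard* if it is positive at a vertex of $B$ or negative at a vertex of $S$. We repeat the appropriate step below until $d(G)=d'$.

**Step A: some demand is hard.** Compute a realization $G'$ of $d'$, for example by [10]. We first work on a copy $G_1$ of $G$. At the vertex of the hard demand, some pair in $G_1\triangle G'$ can be toggled to change the degree in the demanded direction. Toggling it replaces the demand by one of the opposite sign at the other endpoint.

If the pair joins $B$ to $S$, toggle it in $G_1$. The new demand is again hard, and we continue from it. Stop when the two demands cancel, or when the chosen pair lies inside $B$ or inside $S$. In the second case the pair is a defect, because the demand is hard, and we leave it untoggled for now. The walk ends because each toggle shrinks $G_1\triangle G'$.

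The graphs $G$ and $G_1$ differ only in their tables, whose margins are at distance 0 or 2. Use Lemma 18 to give the table of $G$ the margins of the table of $G_1$. If the demands cancelled, the update is finished, at amortized cost at most $16L$. Otherwise toggle the defect in $G$. The demands are again at most two, $\sigma$ has fallen by one, and the amortized cost of the step is at most
$$16L+1-22L\le-5L.$$

**Step B: no demand is hard.** We first deal with the case where both demands are on the same side.

- Suppose both are in $S$, and let $v$ carry one of them. If $v$ is adjacent to all of $B$, move it to $B$ and end the step. Otherwise insert an edge from $v$ to a vertex of $B$.
- Suppose both are in $B$, and let $a$ carry one of them. If $a$ has no neighbor in $S$, move it to $S$ and end the step. Otherwise delete an edge from $a$ to a vertex of $S$.

So far the amortized cost is at most $1+4L\le5L$. If the step has not ended, there is now a positive demand at some $v\in S$ and a negative demand at some $a\in B$.

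If some $x\ne v$ is adjacent to $a$ but not to $v$, replace the edge $ax$ by $vx$. This finishes the update. It changes one table entry and creates one defect, at a further amortized cost of at most $2+4L+22L\le28L$. If there is no such $x$, exchange $a$ and $v$ by Lemma 19.

**Total cost.** A Step B that does not finish the update costs at most $5L$ and leaves a hard demand, so a Step A follows it. A Step A that does not finish costs at most $-5L$, and so it pays for the Step B before it, if there is one. What remains is either a final Step B, costing at most $33L$, or a final Step A with at most one preceding Step B, costing at most $21L$.

Only the last step can raise $\sigma$, and every earlier Step A lowers it. Thus an update takes $O(N^2)$ steps and has amortized cost at most $33L$. Starting with $B=\emptyset$ gives $\Theta=22LD$. Since $\Theta$ is never negative, Theorem 2 follows. □

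## 7 The Lower Bound

*Proof of Theorem 3.* We define vectors $\delta^0,\dots,\delta^{m/2}\in\mathbb Z^m$ whose consecutive differences have the form $\delta^t-\delta^{t-1}=\mathbf e_{p_t}-\mathbf e_{q_t}$, where $\mathbf e_j$ is a unit vector.

For $m=2$, take $\delta^0=(0,0)$ and $\delta^1=(1,-1)$. Given the sequence of width $m$, define the sequence of width $2m$ by
$$\hat\delta^{\,2t}=(\delta^t,\ \delta^t),\qquad \hat\delta^{\,2t-1}=(\delta^{t-1}+\mathbf e_{p_t},\ \delta^{t-1}-\mathbf e_{q_t}).$$
Its consecutive differences have the required form.

By induction, entries at odd positions lie in $\{0,1\}$, entries at even positions lie in $\{0,-1\}$, and each vector has total zero. The partial sums are nonnegative as well. Indeed, those of $\hat\delta^{\,2t-1}$ are those of $\hat\delta^{\,2t-2}$ plus the indicator of $[p_t,m+q_t)$. In particular, the partial sum of $\hat\delta$ at position $m$ is 0 at even times and 1 at odd times.

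At width $m$, take two rows of each sum $1,\dots,m-1$, so that $r^*_j=2(m-j)$. Let the column sums at time $t$ be $r^*-\delta^t$. They are nonincreasing, and Lemma 10 shows that the margins are feasible. Let $C(m)$ be the least total number of changes in any sequence of tables with these margins. Then $C(2)=2$, and we claim that
$$C(2m)\ge2C(m)+m. \tag{4}$$

At width $2m$, consider two blocks of cells. The first consists of the rows with sum less than $m$ and the left $m$ columns. The second consists of the rows with sum greater than $m$ and the right $m$ columns. A table agrees with $F(r)$ outside these blocks exactly when every row has height zero at $m$, that is, when $\varphi(m)=0$. This holds at even times and fails at odd times. So each of the $m$ updates changes an entry outside the blocks.

At time $2t$, each block has exactly the margins of width $m$ at time $t$. Each block therefore undergoes at least $C(m)$ changes. This proves (4), and induction gives
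$$C(m)\ge\tfrac m2(1+\log_2m)=\tfrac m2L.$$
Running the sequence forwards and backwards repeatedly gives arbitrarily long sequences with the same bound on the average.

For simple graphs, take a set $B$ of $n=2m-2$ vertices with degrees $r_i+n-1$ and a set $S$ of $m$ vertices with degrees $c_j$. The degree sum of $B$ exceeds that of $S$ by $n(n-1)$. In every realization, $B$ is therefore a clique and $S$ is independent. The edges between them form a table with margins $(r,c)$, so the same bound applies. □

## 8 Remaining Proof: Sorted Column Sums

*Proof of Theorem 4.* By Lemma 10, it suffices to maintain a pairing of $\delta=r^*-c$ that changes slowly. We use the standard balanced tree for matching brackets, as in [7]. Put $\max(\delta_j,0)$ opening brackets and $\max(-\delta_j,0)$ closing brackets at position $j$. Take a binary tree of depth $\lceil\log_2m\rceil$ whose leaves are the positions in order.

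Each leaf passes its brackets to its parent. Each internal node keeps a maximum matching between the opening brackets received from its left child and the closing brackets received from its right child. It passes all other brackets upward.

By induction, the number of closing brackets that a node passes upward is minus the least partial sum of $\delta$ over its range, the empty sum included. For feasible margins the root therefore has no unmatched closing bracket. Since $\delta$ has total zero, it has no unmatched opening bracket either. So the matched pairs form a pairing.

Suppose a node receives one more bracket. It either matches it to a free bracket, which it then stops passing upward, or passes the new bracket upward. Suppose instead that it loses a bracket. If that bracket was free, the node stops passing it upward. Otherwise it treats the former partner as newly received. In every case, at most one pair is destroyed, at most one is created, and the set passed upward changes by one bracket.

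An update inserts or deletes at most two brackets. Hence the old and new pairings differ in at most $4\lceil\log_2m\rceil$ intervals. Start from a table built on the initial pairing, and apply part 2 of Lemma 10 after each update. This changes at most $8\lceil\log_2m\rceil+10$ entries. □

## 9 Conclusions

For all feasible margins, a well-chosen table absorbs one feasible change of any size at constant cost per unit. For sequences of updates, the optimal amortized cost is logarithmic, both for tables and for simple graphs. Knowing the updates in advance improves this worst-case order by at most a constant factor.

We have not proved a logarithmic bound for each individual update when neither the row sums nor the column sums stay sorted. We also do not know whether a polylogarithmic bound is possible when the table must be a function of the current margins alone. Finally, the tables that we maintain are not uniformly random, and our results do not improve the running time of sampling or counting.
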